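# Quantum Algorithm for Local Outlier Factors with Fewer Coordinate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Outlier Factor (LOF) algorithm detects anomalies by comparing the density at each of $m$ data points with the densities at its $k$ nearest neighbors. The quantum LOF algorithm of Guo et al. reads the data through a coordinate oracle and nests amplitude estimation inside minimum search, at a cost growing as $m^{3/2}$. We ask how many calls to this oracle are needed. For points in $[-1,1]^n$ and additive accuracy $\varepsilon$ in the normalized squared distances, we obtain all neighborhoods, and the LOF scores they determine, with $\widetilde O(k^{1/4}m^{5/4}/\varepsilon)$ queries. For $\varepsilon\le m^{-1/2}$ and dimension polynomial in $m/\varepsilon$, this is optimal for the neighborhoods, for every $k$, up to logarithmic factors. If also $k\le m/4$ and $k\varepsilon$ is below a small constant, it is optimal for listing an unrestricted number of anomalies. All bounds count queries, and no improvement in gate count is claimed.

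## I. INTRODUCTION

Quantum search [1] and amplitude estimation [2] each give a quadratic speedup. Many algorithms in quantum machine learning combine them: one routine estimates a distance, and the other searches over the estimates. The cost is then the product of the two costs.

Anomaly detection is a typical application. The LOF algorithm of Breunig et al. [3] needs no labels and adapts to data whose density varies from place to place. Nearly all of its work goes into finding the $k$ nearest neighbors of every point.

In 2006, Dürr et al. [4] showed that finding the minimum of every row of an unstructured $m\times m$ matrix takes $\Theta(m^{3/2})$ queries. In 2013, Aïmeur et al. [5] built neighborhood graphs by quantum search over a distance oracle. In 2015, Wiebe et al. [6] combined such searches with amplitude estimation. In 2023, Guo et al. [7] gave a quantum LOF algorithm of this kind, using an oracle for individual coordinates. Recent work on minimum finding [8] and density-based clustering [9] also treats each value as a separate black box.

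A different route is the entrywise tomography of van Apeldoorn et al. [10]. Applied to the normalized Gram matrix, it gives all squared distances with $\widetilde O(m^{3/2}/\varepsilon)$ queries. Together with classical coordinate sampling, this is the best earlier bound we know in high dimension.

Both routes lead to the exponent $3/2$. We show that for small $k$ and high accuracy the correct exponent is $5/4$ (Table I). Our main subroutine lists $K$ close pairs with $\widetilde O(mK^{1/4}/\varepsilon)$ queries, whereas nested search uses $\widetilde O(mK^{1/2}/\varepsilon)$.

**TABLE I.** Coordinate queries for all neighborhoods. Tildes hide powers of $\log(mn/\varepsilon)$.

| Method | Queries |
|---|---|
| Classical coordinate sampling | $\widetilde O(m/\varepsilon^2)$ |
| Guo et al. [7] | $\widetilde O(km^{3/2}/\varepsilon^2)$ |
| Tomography [10] | $\widetilde O(m^{3/2}/\varepsilon)$ |
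| Theorem 1 | $\widetilde O(k^{1/4}m^{5/4}/\varepsilon)$ |
| Theorem 2, for $\varepsilon\le m^{-1/2}$ and some $n=\mathrm{poly}(m/\varepsilon)$ | $\widetilde\Omega(k^{1/4}m^{5/4}/\varepsilon)$ |

The algorithm uses the state conversion theorem [11]. It balances a setup against a search, as quantum walks and learning graphs do [12], and its random phases resemble those of gradient estimation [13]. Both ends of each distance are unknown, so distances are quadratic in the input. We handle this with a Gaussian kernel of random covariance. The lower bound adapts the moment and tail estimates of Bun, Kothari and Thaler [14] and the polynomial approach to direct product theorems [15].

Section II reviews LOF and states the problems. Section III gives the algorithm, Sec. IV proves the lower bound, and Sec. V concludes.

## II. REVIEW OF THE LOF ALGORITHM

### A. Definitions

Let $X=\{x^i\}_{i=1}^m$ have fixed-point coordinates in $[-1,1]$, and let $1\le k<m$. Put $u_i=x^i/\sqrt n$ and $D_{it}=\|u_i-u_t\|^2\in[0,4]$.

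**Definition 1.** The *k-distance* $\mathrm{kd}(i)$ is the $k$th smallest of the numbers $\sqrt{D_{it}}$, $t\ne i$. The *neighborhood* of $i$ is $N_k(i)=\{t\ne i:\sqrt{D_{it}}\le \mathrm{kd}(i)\}$.

**Definition 2.** The *reachability distance* from $i$ to $t$ is $\max\{\mathrm{kd}(t),\sqrt{D_{it}}\}$. Its mean over $t\in N_k(i)$ is $1/\mathrm{lrd}(i)$. The *local outlier factor* is

$$\mathrm{LOF}_k(i)=\frac1{|N_k(i)|}\sum_{t\in N_k(i)}\frac{\mathrm{lrd}(t)}{\mathrm{lrd}(i)}.$$

These definitions apply to any symmetric matrix with positive off-diagonal entries in place of $D$.

### B. LOF algorithm with estimated distances

The LOF algorithm computes these quantities in turn and marks $i$ as an anomaly if $\mathrm{LOF}_k(i)\ge\delta$. Like Ref. [7], we run it on estimated distances.

**Definition 3.** An output is *$\varepsilon$-accurate* if it is exactly correct for some such matrix $\widehat D$ with $|\widehat D_{it}-D_{it}|\le\varepsilon$ for all $i\ne t$.

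- The *neighborhood problem* asks for all $N_k(i)$ and the values $\widehat D_{it}$ for $t\in N_k(i)$.
- The *anomaly problem* asks only for the set of anomalies at a given threshold $\delta$.

In both, the output must be $\varepsilon$-accurate with probability at least $2/3$.

A solution of the first problem gives all scores, and so solves the second, without further queries. If the $k$th and $(k+1)$th squared distances of every point differ by more than $2\varepsilon$, the neighborhoods are the true ones. If the k-distances are also bounded below by a constant, as in Ref. [7], the scores have relative error $O(\varepsilon)$, since each squared reachability distance moves by at most $\varepsilon$.

## III. QUANTUM LOF ALGORITHM

We count calls to the oracle of Ref. [7],

$$O_X:|i\rangle|j\rangle|y\rangle\mapsto|i\rangle|j\rangle|y\oplus x^i_j\rangle .$$

> **Algorithm 1.** Input: $O_X$, $k$, $\varepsilon$, $\delta$.
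>
> Step 1. Draw a random increasing chain of subsets of the data.
>
> Step 2. For each subset in turn, list the pairs that lie within the current radii, estimate their distances, and shrink the radii.
>
> Step 3. Compute the neighborhoods, scores and anomalies classically.

We need two tools. Let $\mathcal D$ be a finite set of inputs. A *kernel* is a complex matrix indexed by $\mathcal D$, and $A^*$ is the adjoint of $A$. Primes denote quantities belonging to a second input $X'$. We write $u=(u_1,\dots,u_m)\in\mathbb R^{mn}$.

**Definition 4.** For a kernel $A$ with zero diagonal, $\|A\|_\Delta$ is the least $W$ for which there are vectors satisfying

$$A(X,X')=\sum_{(i,j):\,x^i_j\ne x'^i_j}\langle a_{X,ij},b_{X',ij}\rangle,\qquad \sum_{ij}\|a_{X,ij}\|^2\le W,\quad \sum_{ij}\|b_{X',ij}\|^2\le W$$

for all $X,X'$. This is a norm, and $\|A^*\|_\Delta=\|A\|_\Delta$.

**Lemma 1** (Lee et al. [11]). Let $\Psi_X$, $X\in\mathcal D$, be unit vectors, and let $A(X,X')=1-\langle\Psi_X,\Psi_{X'}\rangle$. Then $\Psi_X$ can be prepared within distance $1/20$ using $O(1+\|A\|_\Delta)$ queries.

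**Lemma 2.** (a) Suppose

$$A(X,X')=\mathbb E_\omega\big[\kappa_\omega(X,X')\,\langle u-u',a_\omega(X')\rangle\big],$$

where $a_\omega(X')\in\mathbb C^{mn}$ and $\mathbb E\|a_\omega(X')\|^2\le S^2$ for every $X'$. Suppose $\kappa_\omega$ is positive semidefinite with unit diagonal whenever $a_\omega\not\equiv0$. Then $\|A\|_\Delta\le2S\sqrt m$.

(b) If $A$ has zero diagonal and $A(X,X')=\langle a_X,b_{X'}\rangle$ with vectors of norm at most 1, then $\|A\|_\Delta\le mn$.

*Proof.* (a) Write $\kappa_\omega$ as the Gram matrix of unit vectors $\phi_{\omega,X}$. In the space of square-integrable functions of $\omega$, take

$$a_{X,ij}=n^{-1/2}(x^i_j,1)\otimes\phi_{\omega,X},\qquad b_{X',ij}=a_\omega(X')_{ij}\,(1,-x'^i_j)\otimes\phi_{\omega,X'}.$$

The sums of squared norms are at most $2m$ and $2S^2$. Rescale to balance them.

(b) Order the $mn$ cells. At each cell, tensor $a_X$ and $b_{X'}$ with a basis vector recording the earlier entries of the respective input. Only the first cell where the inputs differ contributes. ∎

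### A. Quantum process of listing close pairs

We are given a set $\mathcal E$ of ordered pairs $e=(i,t)$ with $i\ne t$, thresholds $b_e\in[-1,5]$, an accuracy $0<\eta\le1$ and a number $1\le K\le m^2$. Call $e$ *active* if $D_e<b_e$. Let $\mathcal D$ be the set of inputs with at most $K$ active pairs. The task is to output only active pairs, including every pair with $D_e\le b_e-\eta$.

#### 1. Step details

Set

$$\tau=\eta/3,\qquad L=\lceil4\ln(mn/\tau)\rceil,\qquad p=\sqrt K/(2m).$$

For $e=(i,t)$, let $Y_e=(|i\rangle-|t\rangle)(\langle i|-\langle t|)$, acting on the first index of $\mathbb R^{mn}$. Then $D_e=\langle u,Y_eu\rangle$ and $\|Y_eu\|^2\le8$. Define

$$z_e=\frac{b_e-D_e}{\tau},\qquad \ell_e=\frac{\langle u-u',Y_eu'\rangle}{\tau},\qquad q_e=\frac{\langle u-u',Y_e(u-u')\rangle}{\tau},$$

so that

$$z'_e-z_e=2\ell_e+q_e.\tag{1}$$

Fix a smooth nondecreasing function $f$ equal to $0$ on $(-\infty,2]$ and to $\pi/2$ on $[3,\infty)$.

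**(1.1) Random labels.** Given $\sigma\in[0,1]$, assign independent labels $\omega_e$ and factors $\kappa_e$ to the pairs as follows.

| Label | Probability | Factor $\kappa_e(X,X')$ |
|---|---|---|
| blank | $(1-p)(1-\sigma)$ | $1$ |
| flagged | $(1-p)\sigma$ | $\cos(f(z_e)-f(z'_e))$ |
| $(\alpha_e,\beta_e)$ | $p$ | $\exp[\mathrm i\alpha_e(z'_e-z_e)+\beta_eq_e]$ |

In the third case, $\alpha_e$ has density $w(\alpha)=\frac2\pi(1+\alpha^2)^{-2}$, with mean 0 and variance 1. Independently, $\beta_e$ is 0 with probability $1/2$ and is otherwise uniform on $[-L,L]$. In the first two cases put $\alpha_e=\beta_e=0$. Let $M_\alpha=\sum_e\alpha_eY_e$ and $M_\beta=\sum_e\beta_eY_e$.

**(1.2) A random Gaussian kernel.** The summands of $M_\beta$ are independent centered $m\times m$ matrices of norm at most $2L$. Also $\|\sum_e\mathbb E\beta_e^2Y_e^2\|\le4pmL^2$. The matrix Bernstein inequality [16] gives

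$$\Pr[\|M_\beta\|>\Lambda]\le2m\exp\!\Big(-\frac{\Lambda^2/2}{4pmL^2+2L\Lambda/3}\Big),$$

and the same bound holds with one summand omitted. Since $pm\ge1/2$, we can choose $\Lambda=O(L^2\sqrt{pm})$ so that each of the events

$$G=\{\|M_\beta\|\le\Lambda\},\qquad G_e=\{\|M_\beta-\beta_eY_e\|\le\Lambda\}$$

fails with probability at most $m^{-4}$. Put $\lambda=(\Lambda+2L)/\tau$ and

$$\kappa_\omega=e^{-\lambda\|u-u'\|^2}\prod_e\kappa_e,\qquad \Gamma_\sigma=\mathbb E_\sigma[1_G\,\kappa_\omega].$$

The real exponential factors combine into $\exp(-\langle u-u',B(u-u')\rangle)$, where $B=\lambda I-M_\beta/\tau$. On $G$ and on every $G_e$ we have $0\preceq B\preceq2\lambda I$, so this is a Gaussian kernel. The phase and cosine factors are also Gram matrices of unit vectors. Hence on these events $\kappa_\omega$ is positive semidefinite with unit diagonal.

**(1.3) The target state.** For $\omega\in G$, realize $\kappa_\omega$ by unit vectors $\phi_{\omega,X}$ that contain one qubit for each pair. This qubit is $\cos f(z_e)|0\rangle+\sin f(z_e)|1\rangle$ if $e$ is flagged, and $|0\rangle$ otherwise.

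Let $\Psi_X$ be the superposition of $|\omega\rangle\phi_{\omega,X}$ under the law at $\sigma=1$ conditioned on $G$. Its Gram matrix is $\Gamma_1/\Pr[G]$. As $\mathcal D$ is finite, all registers can be taken finite-dimensional.

**(1.4) Measurement.** Prepare $\Psi_X$ by Lemma 1 and measure the pair qubits. An inactive pair gives 1 with probability at most $0.1$. A pair with $D_e\le b_e-\eta$ has $z_e\ge3$, so it gives 1 with probability at least $1-p-m^{-4}-0.1\ge0.3$. Repeat $O(L)$ times and output the pairs whose frequency exceeds $0.2$.

#### 2. Complexity analysis

**Lemma 3.** On inputs in $\mathcal D$, this process succeeds with probability at least $1-(\eta/m)^{10}$ and uses $O(mK^{1/4}L^3/\eta)$ queries.

*Proof.* The success probability follows from a Chernoff bound. For the cost, we bound the norms of $\Pr[G]-\Gamma_0$ and $\Gamma_0-\Gamma_1$.

*The setup.* At $\sigma=0$ no pair is flagged. Then $\kappa_\omega=e^{-(\xi+\xi^*)}$ entrywise, where

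$$\xi(X,X')=\langle u-u',-(B+\mathrm iM_\alpha/\tau)u'\rangle .$$

Therefore

$$1-\kappa_\omega=\int_0^1(\xi+\xi^*)\,e^{-r(\xi+\xi^*)}\,dr .$$

On $G$, each kernel $e^{-r(\xi+\xi^*)}$ is positive semidefinite with unit diagonal, and $\|Bu'\|\le2\lambda\sqrt m$. By independence, $\mathbb E\|M_\alpha u'\|^2\le8pm^2$. Lemma 2(a) gives

$$\|\Pr[G]-\Gamma_0\|_\Delta=O\big(L^2m\sqrt{pm}/\tau\big).\tag{2}$$

*One pair.* We suppress the index $e$. The aim is to write $1-\cos(f(z)-f(z'))$ as $A+A^*$, where $A$ is nearly a multiple of $\ell$ and vanishes unless the pair is active in $X'$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. All inputs have $z\ge-Z$, where $Z=5/\tau$. Put $\zeta(z)=(1-\chi(z))\chi(z+Z+1)$, which equals $1-\chi(z)$ on all inputs. Define

$$\Phi(z,z')=\chi(z)\chi(z')\frac{1-\cos(f(z)-f(z'))}{z'-z},\qquad F_\beta(z,z')=\zeta(z)(1-\cos f(z'))e^{-\beta(z'-z)}.$$

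The function $\Phi$ is smooth and antisymmetric. Both functions vanish when $z=z'$ and when $z'\le0$. Since $f=0$ wherever $\chi<1$,

$$1-\cos(f(z)-f(z'))=(z'-z)\Phi(z,z')+F_0(z,z')+F_0(z',z).$$

By (1), $\ell(X,X')-\ell(X',X)=z'-z$. So the right side is $A+A^*$ with $A=\ell\Phi+F_0$. Now multiply $F_0$ by the identity

$$1=2\ell\int_0^Le^{-2\beta\ell}\,d\beta+e^{-2L\ell}$$

and use (1) again. This gives

$$A=\ell\,g+F_L\,e^{Lq},\qquad g(z,z',q)=\Phi(z,z')+2\int_0^LF_\beta(z,z')e^{\beta q}\,d\beta.\tag{3}$$

Next we express $g$ through the labels. A function $\varphi$ in the Sobolev space $H^2(\mathbb R)$ has a representation

$$\varphi(z)=\int\widetilde\varphi(\alpha)e^{-\mathrm i\alpha z}d\alpha,\qquad \int|\widetilde\varphi|^2/w=O(\|\varphi\|_{H^2}^2).$$

The function $\Phi$ and its first two $z$-derivatives are $O(1/(1+|z-z'|))$, so $\|\Phi(\cdot,z')\|_{H^2}=O(1)$. The function $F_\beta$ is supported on $-Z-1\le z\le1$, $z'\ge2$. Hence

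$$\int_0^L\|F_\beta(\cdot,z')\|_{H^2}^2\,d\beta=O\Big(\int_0^L(1+\beta)^4e^{-2\beta}\min\{Z,1/\beta\}\,d\beta\Big)=O(L).$$

Define a function $H$ of the label and of $z'$. It is zero on blank and flagged labels, and otherwise

$$H=\frac{e^{-\mathrm i\alpha z'}}{p\,w(\alpha)}\times\begin{cases}2\widetilde\Phi(\alpha,z'),&\beta=0,\\ 8L\,\widetilde F_\beta(\alpha,z'),&\beta>0,\\ 0,&\beta<0.\end{cases}$$

Then

$$g=\mathbb E[H\kappa_e],\qquad \mathbb E|H|^2=O(L^2/p),\qquad \mathbb EH=g(z',z',0)=0.\tag{4}$$

Moreover, $H=0$ if the pair is inactive in $X'$.

*All pairs.* Let $\kappa_{\omega\setminus e}$ be $\kappa_\omega$ without the factor $\kappa_e$. Differentiating the product measure gives, with entrywise products,

$$-\frac{d\Gamma_\sigma}{d\sigma}=(1-p)\sum_e(A_e+A_e^*)\,\mathbb E_\sigma[1_{G_e}\kappa_{\omega\setminus e}].\tag{5}$$

Each expectation is a Hermitian kernel, so it suffices to treat the terms $A_e$.

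The event $G_e$ is independent of $\omega_e$. By (4), the terms $\ell_eg_e$ therefore sum to a kernel of the form in Lemma 2(a), with

$$a_\omega(X')=\frac{1-p}{\tau}\sum_{e\text{ active in }X'}1_{G_e}H_e\,Y_eu'.$$

Without the indicators, the sum has at most $K$ independent centered terms. Its $L^2$ norm is then $O(L\sqrt{K/p})$. Restoring the indicators changes this norm by at most $K\cdot O(L/\sqrt p)\cdot m^{-2}$, by independence and the triangle inequality. These terms thus contribute $O(L\sqrt{mK/p}/\tau)$ to the norm of (5).

It remains to treat the terms $F_Le^{Lq}$. On $G_e$, the kernel $e^{Lq_e}\kappa_{\omega\setminus e}$ is $\kappa_\omega$ with $\omega_e=(0,L)$. It is therefore positive semidefinite with unit diagonal. Also,

$$F_L=e^{-L}\cdot\big[\zeta(z)e^{L(z-1)}\big]\cdot\big[(1-\cos f(z'))e^{-L(z'-2)}\big].$$

Both brackets lie in $[0,1]$, and $F_L$ vanishes on the diagonal. By Lemma 2(b), these terms contribute at most $m^3ne^{-L}\le1$.

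Integrating (5) over $\sigma$ and adding (2), we obtain

$$\big\|1-\Gamma_1/\Pr[G]\big\|_\Delta=O\Big(\frac{L^2}{\tau}\Big(m\sqrt{pm}+\sqrt{mK/p}\Big)\Big)=O\big(L^2mK^{1/4}/\eta\big).$$

Lemma 1 and the $O(L)$ repetitions give the claim. ∎

The same process estimates $D_e$ within $\eta$ for any given list of at most $K$ pairs, since the promise then holds automatically. Keep an interval containing each $D_e$, initially $[0,4]$, and set $b_e$ to its midpoint plus $\eta/2$. One call reduces each length from $y$ to $(y+\eta)/2$. After $\lceil\log_2(4/\eta)\rceil$ calls, the midpoints are positive estimates of the required accuracy.

### B. Quantum process of finding the neighborhoods

We keep the number of active pairs small by random sampling, as in classical selection [17].

#### 1. Step details

**(2.1)** Put $J=\lceil\log_2m\rceil+5$ and $\eta=\varepsilon/(J+1)$. Let $T_J=\{1,\dots,m\}$. Form $T_{j-1}$ by keeping each element of $T_j$ independently with probability $1/2$.

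**(2.2)** Maintain a set of *known* unordered pairs, initially empty, each with one estimate that is never revised. Let $R_i$ be the $k$th smallest estimate among the known pairs containing $i$, or $R_i=5$ if there are fewer than $k$. Thus $R_i$ never increases.

**(2.3)** For $j=1,\dots,J$, apply Lemma 3 with

$$\mathcal E=\{(i,t):t\in T_j,\ t\ne i\},\qquad b_{it}=R_i-(j-1)\eta,\qquad K=\min\{mk',m^2\},$$

where $k'=\lceil C(k+\log m)\rceil$ for a large constant $C$. Estimate the newly reported pairs within $\eta$ and declare them known.

**(2.4)** For each $i$, output its known pairs with estimate at most $R_i$.

#### 2. Complexity analysis

With probability at least $0.9$, the set $T_0$ is empty and the following holds for all $i,j$. If $T_j\setminus\{i\}$ has more than $k'$ points, then at least $k$ of its $k'$ points nearest to $i$ lie in $T_{j-1}$. This follows from Chernoff and union bounds, with ties broken by index.

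On this event, any ball about $i$ containing fewer than $k$ other points of $T_{j-1}$ contains at most $k'$ other points of $T_j$. In particular, the promise of Lemma 3 holds in round 1.

Suppose the first $j$ rounds succeed. Every unknown pair $(i,t)$ with $t\in T_j$ then satisfies

$$D_{it}>R_i-j\eta.\tag{6}$$

A known pair with $D_{it}<R_i-j\eta$ has estimate below $R_i$, and there are fewer than $k$ such pairs. So fewer than $k$ points of $T_j$ lie below the next threshold, and the promise holds in round $j+1$. By induction and a union bound, all rounds succeed with probability at least $2/3$.

Define $\widehat D$ to be the estimate on known pairs and $D+\varepsilon$ on unknown pairs. By (6) with $j=J$, an unknown pair has $\widehat D_{it}>\max\{R_i,R_t\}$. Hence step (2.4) outputs exactly the neighborhoods of $\widehat D$.

### C. The total complexity

There are $O(J\log(4/\eta))$ calls to Lemma 3, each with $K=\widetilde O(km)$. Alternatively, by Hoeffding's inequality, reading the same $O(\varepsilon^{-2}\log m)$ random coordinates of every point gives all of $D$ within $\varepsilon$. We have proved the following.

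**Theorem 1.** For data in $[-1,1]^n$, $1\le k<m$ and $0<\varepsilon\le1$, the neighborhoods, LOF scores and anomalies can be computed $\varepsilon$-accurately, with probability at least $2/3$, using

$$\widetilde O\big(\min\{k^{1/4}m^{5/4}/\varepsilon,\ m/\varepsilon^2\}\big)$$

queries to $O_X$.

## IV. LOWER BOUND

We first construct a hard problem about one point, then place many copies of it in one data set. Notation in this section is independent of Sec. III. The integer $s$ is sufficiently large, and

$$\theta=9\sqrt{\ln s},\quad d=\lceil20\ln s\rceil,\quad A=\theta d^2,\quad r^2=\frac{s}{40\ln s},\quad \rho=\frac1{\lceil640A^2d\ln s\rceil}.$$

### A. Two distributions with equal moments

**Lemma 4.** Let $1\le h\le s$ be an integer and put $V=hA^2$. There are probability measures $\mu_0,\mu_1$ on $\mathbb R$ such that:

(a) their moments agree up to order $h$;

(b) $\mu_1(\{\theta\})=\rho$, $\mu_0(\{\theta\})=0$, and both give mass at most $s^{-10}$ to $(0,\infty)\setminus\{\theta\}$;

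(c) $\int e^{\alpha^2/(8V)}d\mu_b\le1+\rho d/h$ for $b=0,1$.

*Proof.* We use quadratically spaced nodes, as in Špalek's dual polynomial [18]. Let

$$\nu_1=\binom{2d}{d}^{-1}\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}\,\delta_{\theta(1-j^2)}.$$

This is a finite difference of order $2d$ in $j$, so it annihilates polynomials of degree below $d$. It has mass 1 at $\theta$, its other atoms lie in $[-A,0]$, and its total variation is at most $2d+1$.

Let $P_j$ be the orthonormal Hermite polynomials for $\gamma=\mathcal N(0,V)$. They satisfy $P_j'=\sqrt{j/V}\,P_{j-1}$ and $|P_j(0)|\le1$. For $j\le h$, the coefficient of $\alpha^i$ in $P_j$ is therefore at most $A^{-i}/i!$ in absolute value. Thus $|\int P_j\,d\nu_1|\le2(2d+1)/d!$, and

$$\psi=\sum_{j\le h}\Big(\int P_j\,d\nu_1\Big)P_j\quad\text{satisfies}\quad\|\psi\|_{L^2(\gamma)}\le s^{-10}.$$

The signed measure $\nu=\nu_1-\psi\gamma$ annihilates all polynomials of degree at most $h$. Its positive and negative parts $\nu_\pm$ have a common mass $\beta\le d+1$. Set

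$$\mu_1=\rho\nu_++(1-\rho\beta)\delta_0,\qquad\mu_0=\rho\nu_-+(1-\rho\beta)\delta_0.$$

Properties (a) and (b) follow. For (c), apply Cauchy–Schwarz to the continuous part:

$$\int\big(e^{\alpha^2/(8V)}-1\big)d\mu_b\le\rho\Big(\frac{2d+1}{4h}+2s^{-10}\Big)\le\frac{\rho d}{h}.\qquad∎$$

### B. Hardness of one point

Let $v_1,\dots,v_s$ be an orthonormal basis of $\mathbb R^s$. Call $x\in\{\pm1\}^s$ *admissible* if there is a set $S(x)$ of at most $k$ indices such that

$$\langle v_t,x\rangle\in[2\theta/3,4\theta/3]\ \text{ for }t\in S(x),\qquad \langle v_t,x\rangle\le\theta/3\ \text{ for }t\notin S(x).$$

**Lemma 5.** For $1\le k\le s$, there is a basis with $\|v_t\|_\infty\le\theta/\sqrt s$ for which computing $S(x)$ on admissible inputs requires $\widetilde\Omega(k^{1/4}s^{3/4})$ queries.

*Proof.* Decreasing $k$ only restricts the inputs. At a polylogarithmic cost, we may assume $k\le\rho^2s$. Fix

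$$Q=\lfloor k^{1/4}s^{3/4}/\ln^Cs\rfloor,\qquad h=\lfloor r^2/(64QA^2\ln s)\rfloor$$

with $C$ a large constant, so that $1\le h\le s$. Take the measures of Lemma 4. For $z\in\{0,1\}^s$, draw $\alpha_t\sim\mu_{z_t}$ independently. Write $\mathbb E_w$ for expectation when $z$ is uniform of Hamming weight $w$.

*Large $\alpha$.* Lemma 4(c) gives $\mathbb E_we^{\|\alpha\|^2/(8V)}\le e^{r^2/(16V)}$. Moreover, $r^2/(16V)\ge4Q\ln s$, so $(2y)^{2Q}e^{-y^2/(8V)}$ decreases for $y\ge r$. Hence

$$\mathbb E_w\big[1_{\|\alpha\|>r}(2\|\alpha\|)^{2Q}\big]\le(2r)^{2Q}e^{-r^2/(16V)}\le s^{-3}.\tag{7}$$

*Choice of basis.* Put $W(b)=0$ for $b\in[-1,1]^s$, and $W(b)=\prod_j\max\{1,|b_j|\}$ otherwise. Let $g\sim\mathcal N(0,I/(20\ln s))$. Since $\mathbb E[|g_1|1_{|g_1|>1}]\le s^{-10}$, we have $\mathbb EW(g)\le2s^{-9}$.

The function $W$ is nondecreasing along rays, and $\Pr[\|g\|\ge r]\ge1/2$. So a Haar-random orthogonal matrix $U$ satisfies $\mathbb E_UW(U\alpha)\le4s^{-9}$ whenever $\|\alpha\|\le r$. By Markov's inequality, with probability $1-o(1)$,

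$$\mathbb E_w\big[1_{\|\alpha\|\le r}W(U\alpha)\big]\le s^{-3}\quad\text{for all }0\le w\le s.\tag{8}$$

With probability $1-o(1)$, all entries of $U$ are also at most $\theta/\sqrt s$ in absolute value. Fix such a $U$, and let $v_t$ be its columns.

*A univariate polynomial.* Suppose a $Q$-query algorithm computes $S(x)$. Its probability $p_S(x)$ of outputting $S$ is a multilinear polynomial of degree at most $2Q$ [19]. Let

$$p^z=\sum_{|S|=k}p_S\prod_{t\in S}z_t,\qquad P(w)=\mathbb E_w\,p^z(U\alpha).$$

By Lemma 4(a), the expectation of a monomial in $\alpha$ depends on $z_t$ only if $\alpha_t$ has exponent above $h$. After symmetrization, $P$ is therefore a polynomial of degree

$$N\le k+2Q/(h+1).\tag{9}$$

It vanishes at $0,\dots,k-1$.

On $[-1,1]^s$ we have $0\le p^z\le1$. Outside this cube, multilinearity gives $|p^z|\le W$. For $\|\alpha\|>r$, Chebyshev's growth bound along the line through $U\alpha$ gives $|p^z(U\alpha)|\le(2\|\alpha\|)^{2Q}$.

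Call $\alpha$ *exceptional* if $\|\alpha\|>r$ or $U\alpha\notin[-1,1]^s$. By (7) and (8), exceptional $\alpha$ have probability at most $2s^{-3}$ and contribute at most $2s^{-3}$ in absolute value to $P(w)$. In particular, $|P(w)|\le2$ for $w=0,\dots,s$.

Now take the integer $w_0=k/\rho\le s$. The number of coordinates of $\alpha$ equal to $\theta$ is binomial, with mean and mode $k$ and variance at most $k$. By Chebyshev's inequality, it equals $k$ with probability at least $3/(20\sqrt k)$. These coordinates lie in the support of $z$. All other coordinates are nonpositive, except with probability at most $s^{-9}$.

For nonexceptional $\alpha$, the value $p^z(U\alpha)$ is the mean of $p^z(x)$ over independent signs $x_j$ with means $(U\alpha)_j$. By Hoeffding's inequality, $|\langle v_t,x\rangle-\alpha_t|\le\theta/3$ for all $t$ with probability $1-o(1)$. When all these events occur, $x$ is admissible, $S(x)$ is a $k$-subset of the support of $z$, and $p^z(x)\ge2/3$. Thus $P(w_0)\ge1/(20\sqrt k)$.

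*The degree of $P$.* We claim that $N=\Omega(\sqrt{\rho ks})$. We may assume $N^2\le ks$.

The Coppersmith–Rivlin theorem [20] says that a polynomial of degree $N\le s$ bounded by 1 on $\{0,\dots,s\}$ is bounded by $e^{O(1+N^2/s)}$ on $[0,s]$. V. A. Markov's inequality then gives

$$\max_{[0,s]}|P^{(k)}|\le e^{O(k)}(2N^2/s)^k/k!.$$

The interpolation remainder at the $k$ zeros of $P$ yields

$$\frac1{20\sqrt k}\le P(w_0)\le\frac{w_0^k}{k!}\max_{[0,s]}|P^{(k)}|\le\Big(\frac{O(N^2)}{\rho ks}\Big)^k,$$

which proves the claim.

Since $k\le\rho^2s$, we have $k=o(\sqrt{\rho ks})$. So (9) gives $Q=\Omega((h+1)\sqrt{\rho ks})$. By the definition of $h$, this means $Q^2\ge s\sqrt{ks}/\ln^{O(1)}s$, with an exponent independent of $C$. For large $C$ this contradicts the choice of $Q$. ∎

**Lemma 6.** For this basis, there are $I\subseteq\{1,\dots,s\}$ and $1\le l\le k$ such that deciding

$$F(x)=[\,|S(x)\cap I|\ge l\,]$$

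on admissible inputs requires $\widetilde\Omega(k^{1/4}s^{3/4})$ queries.

*Proof.* Suppose every such function takes at most $Q$ queries. Binary search then computes $|S(x)\cap I|$, with arbitrarily small constant error, in $O(Q\log^2(2k))$ queries. Run this in uniform superposition over $I$, apply the phase $(-1)^{|S(x)\cap I|}$, and uncompute. A Hadamard transform reveals $S(x)$ with bounded error, as in the Bernstein–Vazirani algorithm [21]. Apply Lemma 5. ∎

### C. Hardness of the data set

**Theorem 2.** There is a constant $c>0$ with the following property. For $m\ge1/c$, $0<\varepsilon\le c$ and $1\le k<m$, the neighborhood problem requires

$$\widetilde\Omega\Big(\frac m\varepsilon\big(\min\{k,\varepsilon^{-2}\}\cdot\min\{m,\varepsilon^{-2}\}\big)^{1/4}\Big)$$

queries, in some dimension $n=\mathrm{poly}(m/\varepsilon)$ and with $O(\log(1/\varepsilon))$ bits per coordinate. If $k\le m/4$ and $\varepsilon\le c/k$, the same bound holds for the anomaly problem with $\delta=1.5+0.3/k$ and no restriction on the number of anomalies.

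*Proof.* A solution of the neighborhood problem also solves it for every smaller $k$, so assume $k\le m/4$. Let

$$s=\lfloor\min\{m/4,(120\varepsilon)^{-2}\}\rfloor,\qquad k_0=\min\{k,s\},\qquad M=\lfloor m/4\rfloor.$$

Take $F,I,l$ from Lemma 6 with parameter $k_0$. Let $R$ be the largest odd integer for which $\gamma=1/(6R\sqrt s)$ is at least $20\varepsilon$. Then $\gamma\le60\varepsilon$.

*The Boolean problem.* Replace each input sign $x_j$ of $F$ by $R$ signs promised to sum to $x_j$. Recovering that sum takes $\Omega(R)$ queries [22], and the parity of $M$ bits takes $\Omega(M)$ [19]. Bounded-error quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions [11,23]. Evaluating $F$ on $M$ independent encoded inputs therefore takes

$$\widetilde\Omega\big(MR\,k_0^{1/4}s^{3/4}\big)=\widetilde\Omega\big(m(k_0s)^{1/4}/\varepsilon\big)\tag{10}$$

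queries.

*The points.* Each point has two blocks of equal length, and each block carries the mean-square norm. The first block has $sR$ entries. The second uses distinct rows $e_0,e_1,\dots,e_m$ of a Hadamard matrix, which are orthonormal in this norm. Point number $p$ has its own row $e_p$. Entries are repeated to equalize the block lengths.

Put $a=1/16$. Let $\bar v_t$ be $(\sqrt s/\theta)v_t$ with each entry repeated $R$ times.

| Type | Number | First block | Second block |
|---|---|---|---|
| probe | $M$ | $\frac14\times$ an encoded input | $\sqrt{6a}\,e_p$ |
| test, for $t\in I$ | $\lvert I\rvert$ | $\bar v_t$ | $\sqrt{2a-\theta^{-2}}\,e_p$ |
| decoy | $k-l$ | $0$ | $\sqrt{2a-2\gamma}\,e_p$ |
| cluster | $k+1$ | $0$ | $\sqrt{a-1.5\gamma}\,e_0+\sqrt a\,e_p$ |
| filler | the rest | $0$ | $\sqrt{2a}\,e_p$ |

All entries lie in $[-1,1]$, and a call to $O_X$ costs $O(1)$ queries to the signs. Rounding to $O(\log(1/\varepsilon))$ bits changes $D$ by at most $\varepsilon$. We therefore allow a total error of $2\varepsilon$ from the exact values below.

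From a probe with input $x$, the values of $2D$ are:

- between $9a-4\gamma$ and $9a-2\gamma$ to the decoys and to the tests in $S(x)$;
- $9a-1.5\gamma$ to the cluster points;
- at least $9a-\gamma$ to all other points.

Indeed, the value for test $t$ is $9a-3\gamma\langle v_t,x\rangle/\theta$, and the value for another probe is at least $12a$. Since $\gamma\ge20\varepsilon$, the permitted errors preserve the order of these three groups.

The first group has $k-l+|S(x)\cap I|$ points. So the fraction $\varphi$ of cluster points in the probe's neighborhood is 0 if $F(x)=1$, and is at least $1/k$ if $F(x)=0$. The neighborhoods thus reveal all $M$ values of $F$, and (10) proves the first claim.

*The scores.* Two cluster points have $2D=2a$. Every other pair of non-probes has $2D=4a+O(\varepsilon)$. In units of $\sqrt{a/2}$, the reachability distance from a point to any of its neighbors is therefore

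- $\sqrt2+O(\varepsilon)$ for a cluster point;
- $2+O(\varepsilon)$ for any other non-probe;
- $3+O(\varepsilon)$ for a probe.

Hence a probe has

$$\mathrm{LOF}_k=\tfrac32+\tfrac32(\sqrt2-1)\varphi+O(\varepsilon).$$

We have $\frac32(\sqrt2-1)>0.6$. For $\varepsilon\le c/k$, the probe is thus an anomaly exactly when $F(x)=0$, and (10) applies again. ∎

In these instances all k-distances and density ratios lie between positive constants. The corresponding assumptions of Ref. [7] therefore do not avoid the lower bound.

## V. CONCLUSION

In the coordinate oracle model of Guo et al., with dimension allowed to grow, the neighborhood step of LOF has query complexity $\widetilde\Theta(k^{1/4}m^{5/4}/\varepsilon)$ when $\varepsilon\le m^{-1/2}$. When $\varepsilon$ is small but at least $k^{-1/2}$, the complexity is $\widetilde\Theta(m/\varepsilon^2)$, and classical sampling is already optimal. Taking $k=m-1$ gives $\widetilde\Theta(\min\{m^{3/2}/\varepsilon,\ m/\varepsilon^2\})$ for the whole matrix of squared distances.

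Three matters are not settled here. Theorems 1 and 2 do not match when $k\ll\varepsilon^{-2}\ll m$. The lower bound for anomalies allows a constant fraction of the points to be anomalous, so it does not cover a promise that anomalies are rare. Finally, Lemma 1 gives no bound on the gates between queries, and an efficient circuit would be needed to turn the saving in queries into a saving in time.
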